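# Tight Bounds for Hiding the Budgets in Personalized Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized differential privacy (PDP) lets every user choose a privacy budget. The budgets are public in *bounded* PDP and must themselves be protected in *unbounded* PDP. Dong and Ge recently showed that, for the mean of a univariate Gaussian, protecting them costs only logarithmic factors once the dataset is large in terms of its smallest budget. We determine this cost for general statistical problems.

For every model, and every parameter that is discrete or lies in a normed space of fixed dimension, the cost is a constant. A single unbounded PDP estimator attains, up to a constant factor and for all privacy vectors at once, the bounded minimax risk of a constant fraction of the users. Nothing is assumed about the smallest budget or the number of users. In dimension $d$, the constants do not depend on $d$ when the failure probability is exponentially small in $d$.

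For tasks with an arbitrary loss, in contrast, the worst-case cost is a factor $\Theta(\log\log n)$ in the number of users. Our estimator avoids this factor by never publishing an approximation of the budgets.

## 1 Introduction

Differential privacy (Dwork et al., 2006) gives all individuals the same protection. Under *personalized differential privacy* (Jorgensen et al., 2015), user $i$ has a budget $\varepsilon_i$, and the analyst may rely more on users with larger budgets. There are two models.

- **Bounded PDP.** The privacy vector $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is public. The analyst may design a separate mechanism for each vector.
- **Unbounded PDP.** One mechanism serves all vectors. Adding or removing user $i$ changes its output probabilities by a factor of at most $e^{\varepsilon_i}$.

Most optimality results concern the first model. The second is often the one needed, since a request for strong privacy can itself be revealing (Chaudhuri and Courtade, 2025).

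Dong and Ge (2026) compared the two models for univariate Gaussian mean estimation. They publish a noisy histogram of the budgets and then run a bounded PDP estimator. The error is optimal up to logarithmic factors if a lower bound on the budgets is known and $n=\tilde\Omega((\min_i\varepsilon_i)^{-3/2})$. Their analysis uses the explicit formula for the Gaussian rate, and one very cautious user can void its hypothesis.

We ask how much harder unbounded PDP is in general, including for problems whose bounded rate is unknown. Like Dong and Ge, we consider pure privacy, budgets in $(0,1]$, and values drawn i.i.d. irrespective of the budgets.

We measure cost in users. The vector $\varepsilon^{\times m}$ repeats each entry of $\varepsilon$ exactly $m$ times. The vector $\varepsilon^{\downarrow m}$ keeps the $m$-th, $2m$-th, $\dots$ largest entries.

**Arbitrary tasks.** We first allow any family of distributions and any loss.

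*Lower bound.* Hiding the budgets is not always free.

**Theorem 1** (Informal, see Theorem 5). *For some tasks on at most $N$ users, unbounded PDP needs $\Omega(\log\log N)$ copies of every user to come within any prescribed factor of the optimal bounded PDP loss.*

*Upper bound.* No task is worse than this.

**Theorem 2** (Informal, see Theorem 6). *For every task on at most $N$ users, $O(\log\log N+\log(1/\beta))$ copies of every user suffice to match, with probability $1-3\beta$, the loss that bounded PDP can guarantee with probability $1-\beta$.*

**Estimation.** Our main results concern the estimation of a parameter $\theta(P)$ in a $d$-dimensional normed space. The model and the map $\theta$ are arbitrary. The results also hold, with $d=0$, for testing among countably many composite hypotheses. Let $R_p(\varepsilon)$ be the minimax $L^p$ risk under bounded PDP.

*Lower bound.* A simple simulation shows that every unbounded PDP estimator has risk at least $R_p(\varepsilon^{\times7})$ on the vector $\varepsilon$ (Theorem 7).

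*Upper bound.* One estimator matches this for all vectors.

**Theorem 3** (Informal, see Theorem 9). *For every estimation problem and $p\ge1$, there is an unbounded PDP estimator whose $L^p$ risk on every privacy vector $\varepsilon$ is at most*
$$C\,R_p(\varepsilon^{\downarrow m}),\qquad m=O(1+d/p),$$
*where $C$ is a universal constant.*

**Theorem 4** (Informal, see Theorem 8). *Fix $r>0$ and $\beta\le e^{-2}5^{-d}$. There is one unbounded PDP estimator with the following property. Whenever bounded PDP can achieve error $r$ with probability $1-\beta$ on a vector $a$, the estimator achieves error $10r$ with probability $1-\beta$ on $a^{\times C}$, where $C$ is a universal constant.*

Thus the two models have the same sample complexity, up to constants, for all testing problems and all estimation problems of fixed dimension. Bounded PDP guarantees for means, quantiles, regression coefficients or functionals of a density transfer with no further analysis.

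The estimators in Theorems 3 and 4 are information-theoretic, and their constants are large. We do not know whether the dependence on $d$ is necessary.

### 1.1 Related Work

Under bounded PDP, optimal mean estimators were studied by Fallah et al. (2022) and Chaudhuri et al. (2025). Cyffers and Ziani (2026) compare them with estimators that use a single threshold.

For private budgets, Jorgensen et al. (2015) sample users at non-uniform rates, and Chaudhuri and Courtade (2025) give mechanisms for means, frequencies and regression. Ding et al. (2026) give a general transformation whose error is governed by the strictest privacy requirement in the dataset. Kulesza et al. (2024) compare the two neighboring relations for the mean under a uniform budget.

The closest work is Dong and Ge (2026), and our Algorithm 1 builds on their diffusion and shrunk dataset. To our knowledge, no earlier result compares the optimal errors of the two PDP models for general problems.

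Asi et al. (2023) and Hopkins et al. (2023) build private estimators from robust ones through the exponential mechanism, and Section 5 is in the same spirit. The black-box conversion of Asi et al. pays the logarithm of the size of a net of the whole parameter range, a cost that we must avoid. Our weak estimators extend the observation, used by Beimel et al. (2013), that a private algorithm deprived of its data still succeeds with exponentially small probability.

## 2 Overview of techniques

### 2.1 Arbitrary Tasks

**Few numbers describe a privacy vector.** Sort the users by increasing budget. Record the budget at which their running total reaches $\Delta,4\Delta,16\Delta,\dots$, and call this list a *plan*. A plan determines a simple privacy vector whose positions can be filled by sampling users. Up to a constant factor, this vector can simulate the original one, apart from users of total budget $O(\Delta)$.

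**Publishing a plan.** Each entry of a plan has $O(\log N)$ possible values. It can therefore be published when $\Delta\approx\log\log N$. The lower bound uses a task in which every good answer reveals the scale of the budgets.

### 2.2 Estimation

**Averaging over plans.** With random thresholds, a user of budget $\varepsilon_u$ moves the distribution of the plan by only $O(\varepsilon_u/\Delta)$ in total variation. This is too weak for publication. However, a log-probability capped at $O(\Delta)$ and averaged over the plan has sensitivity $O(\varepsilon_u)$. It can serve as a score in the exponential mechanism.

**Combining all scales.** A score capped at $O(\Delta)$ can only distinguish among $e^{O(\Delta)}$ candidates. A score with large $\Delta$ ignores users who may be essential. We therefore use all dyadic scales. The users visible at scale $\Delta$ still find the answer with probability $e^{-O(\Delta)}$, so their score leaves only $e^{O(\Delta)}$ candidates. We take the maximum of the scores, so their sensitivities do not add up.

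**Avoiding a loss in the union bound.** The true parameter must score well at all scales at once. We prove a reverse hypercontractive inequality for private mechanisms, which makes the failure probability at scale $\Delta$ exponentially small in $\Delta$.

## 3 Preliminaries

### 3.1 Notations

A *privacy vector* $a$ is a finite, possibly empty, list of budgets in $(0,1]$. Put
$$G_a(t)=\sum_{i:\,a_i\le t}a_i,\qquad G_a^-(t)=\sum_{i:\,a_i<t}a_i .$$
A budget is *dyadic* if it lies in $T=\{1,\frac12,\frac14,\dots\}$.

Values lie in a measurable space $\mathcal X$, and $\perp$ is an arbitrary fixed element of it. A dataset $D$ is a finite multiset of users $u=(\varepsilon_u,x_u)$. We write $D\sim P^\varepsilon$ if its privacy vector is $\varepsilon$ and its values are i.i.d. from $P$.

For a mechanism $M$, let $M_x(S)=\Pr(M(x)\in S)$. Let $M_P(S)$ be the average of $M_x(S)$ over i.i.d. inputs from $P$.

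### 3.2 Personalized Differential Privacy

**Definition 1** (Bounded PDP). A mechanism on $\mathcal X^n$ is *$a$-PDP* if $M_x(S)\le e^{a_i}M_{x'}(S)$ for all $S$ whenever $x$ and $x'$ differ only in position $i$.

**Definition 2** (Unbounded PDP). A mechanism on datasets is *$\kappa$-private* if $M_D(S)\le e^{\kappa\varepsilon_u}M_{D'}(S)$ for all $S$ whenever $D$ and $D'$ differ by adding or removing $u$. It is *unbounded PDP* if it is $1$-private.

An unbounded PDP mechanism is $\mathcal E$-PDP in the sense of Dong and Ge for every privacy function $\mathcal E$ with values in $(0,1]$.

A function of the dataset is *Lipschitz* if adding or removing $u$ changes it by at most $\varepsilon_u$. The constant $+\infty$ counts as Lipschitz. We use four standard facts.

1. *Group privacy.* Fixing inputs of total budget $s$ to $\perp$ changes the output probabilities of an $a$-PDP mechanism by a factor of at most $e^s$. The same holds for removing users under unbounded PDP.
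2. *Composition.* The parameters $\kappa$ add under adaptive composition.
3. *Exponential mechanism* (McSherry and Talwar, 2007). Suppose each score $c(y;\cdot)$ is Lipschitz. Sampling $y$ with probability proportional to $e^{-\lambda c(y;D)}$ is $2\lambda$-private, provided the normalizer is finite and positive.
4. *Sampling* (cf. Balle et al., 2018). Suppose the inputs of a bounded PDP mechanism are drawn independently from disjoint pools of users. If an input of budget $\alpha$ uses user $j$ with probability $p_j$, then changing that user's value multiplies output probabilities by at most
$$1+p_j(e^\alpha-1).\tag{1}$$

To see (1), fix the other inputs. An output probability then has the form $\sum_ip_i\phi(x_i)$ with $\sup\phi\le e^\alpha\inf\phi$. It increases by at most $p_j(e^\alpha-1)\inf\phi$.

### 3.3 Comparing Privacy Vectors

Write $\varepsilon\succeq_m a$ if $G_\varepsilon(t)\ge mG_a(t)$ for all $t$. This holds, for example, when $\varepsilon$ contains $a^{\times m}$. Also, $\varepsilon\succeq_{km}a$ is equivalent to $\varepsilon\succeq_m a^{\times k}$.

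**Lemma 1** (Trimming and Rescaling).

*(a) If $G_\varepsilon\ge m(G_a-s)$ with $s\ge0$, then $\varepsilon\succeq_m a'$ for some $a'$ obtained from $a$ by deleting entries of total at most $s+1$.*

*(b) The hypothesis of (a) holds for $a=\varepsilon^{\downarrow m}$ and $s=1$.*

*(c) Let $\kappa\ge1$, and let $\tilde\varepsilon_u$ be the largest dyadic number at most $\varepsilon_u/\kappa$. A mechanism that is $\kappa$-private for dyadic budgets becomes unbounded PDP when run with the budgets $\tilde\varepsilon$. Moreover, $\varepsilon\succeq_{2\kappa m}a$ implies $\tilde\varepsilon\succeq_m a$.*

*Proof.* (a) Delete the smallest entries until their total is at least $s$ or none remain. Then $G_{a'}\le\max(G_a-s,0)$.

(b) Consider the entries of $a$ that are at most $t$, apart from the largest one. In the decreasing order of $\varepsilon$, each of them is the last of its own block of $m$ entries, all at most $t$.

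(c) We have $\kappa\tilde\varepsilon_u\le\varepsilon_u$ and $G_{\tilde\varepsilon}\ge G_\varepsilon/(2\kappa)$. ∎

Say that $b$ *covers $a$ above $s$* if $G_b(t)\ge3G_a(t)$ whenever $G_a(t)>s$.

**Lemma 2** (Pooling). *Suppose $b$ covers $a$ above $s$. For every $a$-PDP mechanism $M$ there is a $b$-PDP mechanism $M'$ such that, for all $P$ and $S$,*
$$M'_P(S)\le e^sM_P(S),\qquad \mathbb E\frac1{M'_Z(S)}\le e^s\,\mathbb E\frac1{M_X(S)},$$
*where $X$ and $Z$ have i.i.d. entries from $P$.*

*Proof.* Fix to $\perp$ every input $i$ with $G_a(a_i)\le s$. These inputs have total budget at most $s$.

Treat the other inputs in increasing order of budget. Give input $i$ a pool of unused entries of $b$, each at most $a_i$, with total in $[2a_i,3a_i]$. This is possible because $G_b(a_i)\ge3G_a(a_i)$, while the earlier pools have used at most $3(G_a(a_i)-a_i)$.

Fill input $i$ with a member $j$ of its pool, chosen with probability proportional to $b_j$. Then $p_j\le b_j/(2a_i)$ and $e^{a_i}-1\le2a_i$, so (1) shows that $M'$ is $b$-PDP. The selected values are i.i.d. from $P$. Group privacy gives the first inequality. Group privacy and the convexity of $1/x$ give the second. ∎

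### 3.4 Statistical Tasks under PDP

A *task* consists of a family $\mathcal P$ of distributions and a measurable loss $\mathrm{loss}(P,y)\ge0$. Let $q_\beta(a)$ be the infimum of all $v$ such that some $a$-PDP mechanism has loss at most $v$ with probability at least $1-\beta$, for every $P\in\mathcal P$.

In an *estimation problem*, the loss is the error $\rho(y,\theta(P))$, where $\theta$ maps $\mathcal P$ to a separable metric space $(\Theta,\rho)$. We write $B(y,r)$ for a closed ball and put
$$R_p(a)=\inf_{M\ a\text{-PDP}}\ \sup_{P\in\mathcal P}\big(\mathbb E\,\rho(M(X),\theta(P))^p\big)^{1/p}.$$

**Definition 3** (Order). The space $\Theta$ has *order $K$* if, for each $r>0$, there is a countable family $\mathcal A_r$ of nonempty Borel sets such that:

- every member has diameter at most $4r$;
- every ball of radius $r$ lies in some member;
- every point lies in at most $K$ members.

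A $d$-dimensional normed space has order $5^d$: take the balls of radius $2r$ around a maximal $r$-separated set and compare volumes. A countable set with the 0–1 metric has order $1$. This case is hypothesis testing.

The next lemma is the usual median trick in a metric space (see Hsu and Sabato, 2016).

**Lemma 3** (Amplification). *Let $L\ge2$. If an $a$-PDP estimator has error above $r$ with probability at most $e^{-L}$ for all $P\in\mathcal P$, then some $a^{\times k}$-PDP estimator has error above $3r$ with probability at most $e^{-0.15kL}$ for all $P\in\mathcal P$.*

*Proof.* Run $k$ copies on disjoint inputs. Return the output that is the center of the smallest ball containing more than half of the outputs. If more than half have error at most $r$, this ball has radius at most $2r$ and contains one of them. That event fails with probability at most $2^ke^{-kL/2}\le e^{-0.15kL}$. ∎

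### 3.5 Probabilistic Tools

*Chernoff's inequality.* A sum of independent Bernoulli variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

*Reverse Minkowski inequality.* The functional $\|\phi\|_{-2}=(\mathbb E\phi^{-2})^{-1/2}$ is concave on positive functions.

## 4 Arbitrary Tasks Under the Unbounded PDP Setting

Section 4.1 proves the lower bound. Section 4.2 introduces a primitive used in all our upper bounds, and Section 4.3 uses it to match the lower bound.

### 4.1 Lower Bound

The proof combines a packing argument (Hardt and Talwar, 2010) with secret sharing (Shamir, 1979).

**Theorem 5.** *For every $\lambda>1$ and every sufficiently large $N$, there is a task with the following property. For every unbounded PDP mechanism $M$ and every positive integer $m\le(\ln\ln N)/120$, there are $a$ and $P$ such that $a^{\times m}$ has at most $N$ entries and*
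$$\Pr_{D\sim P^{a^{\times m}}}\big(\mathrm{loss}(P,M(D))\ge\lambda\,q_{1/50}(a)\big)\ge\tfrac12,\qquad q_{1/50}(a)>0.$$

*Proof.* Let $J=\lfloor\sqrt{\ln N}\rfloor$ and $s_j=J^j$. For large $N$ we have $J\ge14$, $56m\le\ln J$ and $J^{J+1}\le N$. Let $\mathbb F$ be a prime field with more than $1000s_J^2$ elements.

A distribution in the task is specified by polynomials $f_1,\dots,f_J$ over $\mathbb F$ with $\deg f_j<s_j$ and $f_j(0)\in\{0,\dots,9\}$. A sample is $(U,f_1(U),\dots,f_J(U))$, with $U$ uniform on $\mathbb F\setminus\{0\}$. An answer is a pair $(j,v)$. Its loss is $\lambda^{-j}$ if $v=f_j(0)$, and $1$ otherwise. In particular, all losses are at least $\lambda^{-J}>0$.

*Public budgets.* Let $a^{(j)}$ have $2s_j$ entries equal to $14/s_j$. For $v\in\{0,\dots,9\}$, let $\sigma(v)$ be the largest number of samples whose $j$-th evaluation agrees with one polynomial of degree below $s_j$ and constant term $v$. Output $(j,v)$ with probability proportional to $e^{7\sigma(v)/s_j}$. This is $a^{(j)}$-PDP.

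The sampled points $U$ are distinct except with probability $0.002$. In that case the correct $v$ scores $2s_j$ and every other $v$ scores less than $s_j$. The failure probability is at most $0.002+9e^{-7}<1/50$. Hence $q_{1/50}(a^{(j)})\le\lambda^{-j}$.

*Private budgets.* Some index $j$ is output by $M(\emptyset)$ with probability at most $1/J$. Take $a=a^{(j)}$. The vector $a^{\times m}$ has total budget $28m$. By group privacy, $M$ outputs index $j$ on it with probability at most $e^{28m}/J\le J^{-1/2}$.

Now draw the polynomials uniformly and independently. There are $2ms_j<J^{j+1}$ samples, so the secrets $f_i(0)$ with $i>j$ are uniform and independent of the data. A correct answer with index above $j$ thus has probability at most $1/10$.

All remaining answers have loss at least $\lambda^{1-j}$. Since $J^{-1/2}+1/10<1/2$, some choice of the polynomials gives the claim. ∎

### 4.2 Slotting: A Basic Primitive for Unbounded PDP

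In this subsection the budgets are dyadic, $\varepsilon$ is the privacy vector of $D$, and $G=G_\varepsilon$. By convention $G(\infty)=\infty$, while $G^-(\infty)$ is the total budget.

Fix a *scale* $\Delta\ge64$ and let $w_\ell=4^\ell\Delta$ for $\ell\ge0$.

**Definition 4** (Plan). A *plan* is a sequence $\tau=(\tau_\ell)_{\ell\ge0}$ in $T\cup\{\infty\}$ with finitely many finite entries. It is *valid* for $D$ if, for all $\ell$,
$$G(\tau_\ell)\ge w_\ell\qquad\text{and}\qquad G^-(\tau_\ell)\le2w_\ell .$$

> **Algorithm 1: Slotting**$(D,\tau,\Delta)$
>
> 1. For each finite value $t$ of $\tau$, let $w(t)=\max\{w_\ell:\tau_\ell=t\}$. Let $t'$ be the next smaller value of $\tau$, or $0$ if there is none. Create $\lfloor w(t)/(16t)\rfloor$ slots of budget $t$.
> 2. Each user $u$ independently applies to at most one value. It applies to each $t$ with $t'\le\varepsilon_u\le t$ with probability $\varepsilon_u/(4t)$. There are at most two such $t$.
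> 3. For each $t$, pad the applicants with $\perp$ if there are fewer applicants than slots. Fill the slots by sampling uniformly without replacement.
> 4. Return the slot budgets $b$ and the slot contents $z$.

The vector $b$ depends only on $\tau$ and $\Delta$.

**Lemma 4** (Privacy of Slotting). *Fix any plan.*

*(a) If $M$ is $b$-PDP, then $D\mapsto M(z)$ is $1$-private.*

*(b) If a bounded function $h(z)$ changes by at most $b_i$ when slot $i$ changes, then adding $u$ changes $\mathbb Eh(z)$ by at most $\varepsilon_u/2$.*

*Proof.* Couple the runs on $D$ and $D\cup\{u\}$. If $u$ does not apply, they agree. Suppose $u$ applies to a value $t$ with $s$ slots and $k$ other applicants. If $k<s$, replace one padding element by $u$. If $k\ge s$, let $u$ overwrite a uniformly random slot with probability $s/(k+1)$. Both rules give the correct distribution and change at most one slot, of budget $t$.

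The expected budget of the changed slot is therefore at most $2\cdot\varepsilon_u/4$, which proves (b). For (a), use $e^t-1\le2t$ and $1-e^{-t}\le t$. The ratio of output probabilities lies in $[1-\varepsilon_u/2,\,1+\varepsilon_u]\subseteq[e^{-\varepsilon_u},e^{\varepsilon_u}]$. ∎

**Lemma 5** (Utility of Slotting). *Let $D\sim P^\varepsilon$, and fix a valid plan.*

*(a) With probability at least $1-2e^{-\Delta/64}$, no padding is used. Conditioned on this event, $z$ is i.i.d. from $P$.*

*(b) If $\varepsilon\succeq_m a$ with $m\ge768$, then $b$ covers $a$ above $2\Delta/m$.*

*Proof.* (a) If $\tau_k<\tau_\ell$, then $w_k\le G(\tau_k)\le G^-(\tau_\ell)\le2w_\ell$, so $k<\ell$. Hence $w(t')\le w(t)/4$, where $w(0)=0$. The users eligible for $t$ have total budget
$$G(t)-G^-(t')\ge w(t)-2w(t')\ge w(t)/2 .$$
The expected number of applicants is thus at least $w(t)/(8t)$. By Chernoff's inequality, padding is needed for $t$ with probability at most $e^{-w(t)/64}$. These probabilities sum to at most $2e^{-\Delta/64}$. The selected users are distinct and are chosen independently of their values.

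(b) Suppose $G_a(t)>2\Delta/m$, so that $G(t)>2w_0$. Let $\ell$ be the largest index with $2w_\ell<G(t)$. Then $G(t)\le8w_\ell$, and validity forces $\tau_\ell\le t$. The slots of budget $\tau_\ell$ have total budget at least $w_\ell/32$. Therefore $G_b(t)\ge G(t)/256\ge3G_a(t)$. ∎

### 4.3 Reduction to Bounded PDP

**Theorem 6.** *Fix a task, $N\ge2$, $\beta\in(0,1/4)$ and $\zeta>0$, and let*
$$\Delta=64\ln\frac{4(\log_2N+2)}{\beta}.$$
*There is an unbounded PDP mechanism with the following property. If $\varepsilon$ has at most $N$ entries and $\varepsilon\succeq_m a$ with $m\ge3072$, then for every $P\in\mathcal P$, with probability at least $1-3\beta$, its loss on $D\sim P^\varepsilon$ is at most*
$$q_{\beta'}(a)+\zeta,\qquad\beta'=2\beta e^{-8\Delta/m}.$$
*Here $\beta'\ge\beta$ if $m\ge12\Delta$, and $\beta'\ge\beta^2/\log_2N$ for every $m\ge3072$.*

*Proof.* Rescale by Lemma 1(c) with $\kappa=2$. We may then assume dyadic budgets and $\varepsilon\succeq_{m/4}a$, and we need a $2$-private mechanism.

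*The mechanism.* If $w_\ell>N$, set $\tau_\ell=\infty$. Otherwise, draw $\tau_\ell$ from $(T\cap[1/N,1])\cup\{\infty\}$ with probability proportional to $\exp(-\sigma_\ell(t)/2^{\ell+2})$, where
$$\sigma_\ell(t)=\max\{\tfrac32w_\ell-G(t),\ G^-(t)-\tfrac32w_\ell\}.$$
Run Algorithm 1. Then apply to $z$ a $b$-PDP mechanism whose loss is at most $q_{2\beta}(b)+\zeta$ with probability at least $1-2\beta$.

*Privacy.* The scores are Lipschitz, so choosing the plan costs at most $\sum_\ell2^{-\ell-1}=1$. The remaining steps cost $1$ by Lemma 4(a).

*Utility.* Let $t^*$ be the least $t\in T\cup\{\infty\}$ with $G(t)\ge\frac32w_\ell$. It has $\sigma_\ell(t^*)\le0$. It is among the candidates, because $Nt^*\ge G(t^*)\ge1$ when $t^*$ is finite.

Every $t$ with $\sigma_\ell(t)\le w_\ell/2$ meets the validity conditions, as does $\infty$ when $w_\ell>N$. So the plan is invalid with probability at most
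$$(\log_2N+2)\sum_{\ell\ge0}e^{-2^\ell\Delta/8}\le\beta/2 .$$
For a valid plan, Lemma 5 shows that padding occurs with probability at most $\beta/2$, and that $b$ covers $a$ above $8\Delta/m$. Lemma 2 then gives $q_{2\beta}(b)\le q_{\beta'}(a)$. ∎

At constant confidence, Theorems 5 and 6 show that the worst-case cost is $\Theta(\log\log N)$. In particular, no reduction that works for all tasks can achieve a constant cost.

## 5 Estimation Under the Unbounded PDP Setting

Fix an estimation problem in a space of order $K$. After the lower bound, we develop two tools in Sections 5.2 and 5.3. Section 5.4 transfers any prescribed tail bound to unbounded PDP, and Section 5.5 deduces the result on minimax risk.

### 5.1 Privacy-Specific Lower Bound

**Theorem 7.** *On any privacy vector $\varepsilon$, every unbounded PDP estimator has worst-case $L^p$ risk at least $R_p(\varepsilon^{\times7})$.*

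*Proof.* Changing a value amounts to one removal and one addition. So, with $\varepsilon$ fixed, input $i$ of the estimator has budget $2\varepsilon_i$ in the sense of Definition 1. Fill it with a uniform choice among seven users of budget $\varepsilon_i$. Since $e^{2x}-1\le7x$ on $[0,1]$, the result is $\varepsilon^{\times7}$-PDP by (1). Its risk is unchanged. ∎

### 5.2 Averaging over Unpublished Plans

Assume dyadic budgets. The *random plan at scale $\Delta$* is
$$\tau_\ell=\min\{t\in T\cup\{\infty\}:G(t)\ge U_\ell\},$$
where the $U_\ell$ are independent and uniform on $[w_\ell,2w_\ell]$. This plan is always valid. Random thresholds are a familiar source of stability (e.g., Impagliazzo et al., 2022).

Write $\mathbb E_{D,\Delta}$ for the expectation over the random plan and the coins of Algorithm 1, with $D$ fixed.

**Lemma 6.** *For each $b$, let $h_b(z)\in[0,\Delta/8]$ change by at most $b_i$ when slot $i$ changes. Then $D\mapsto\mathbb E_{D,\Delta}\,h_b(z)$ is Lipschitz.*

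*Proof.* Adding a user of budget $\eta$ replaces $G(t)$ by $G(t)+\eta\mathbf 1[t\ge\eta]$. Let $\phi(U)=U$ if $U\le G(\eta)$, and $\phi(U)=U+\eta$ otherwise. The threshold $\phi(U)$ selects the same value for the new dataset as $U$ does for the old one.

The map $\phi$ is injective, preserves length, and sends $[w_\ell,2w_\ell-\eta]$ into $[w_\ell,2w_\ell]$. Hence the law of $\tau_\ell$ moves by at most $\eta/w_\ell$ in total variation. Summing over $\ell$, the law of the plan moves by at most $4\eta/(3\Delta)$.

Together with Lemma 4(b), this bounds the change of the expectation by
$$\frac{4\eta}{3\Delta}\cdot\frac\Delta8+\frac\eta2\le\eta.\qquad∎$$

### 5.3 Weak Estimators

An estimator that usually succeeds may have almost no chance of success on a constant fraction of datasets. For private estimators, subsampling removes this possibility. The tensorization step below is the standard one for reverse hypercontractivity (Borell, 1982; Mossel et al., 2013).

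**Lemma 7** (Reverse Hypercontractivity for Subsampling). *Let $f:\mathcal X^n\to(0,\infty)$ be measurable and change by a factor of at most $e$ when one coordinate changes. Let $X_{i,j}$, for $i\le n$ and $j\le21$, be i.i.d. from $P$. Let $\bar f$ be the average of $f(X_{1,j_1},\dots,X_{n,j_n})$ over all $21^n$ choices of indices. Then*
$$\mathbb E[1/\bar f\,]\le\big(\mathbb E_{P^n}\sqrt f\,\big)^{-2}.$$

*Proof.* First let $n=1$. Normalize $\mathbb Ef=1$, so that $1/e\le f\le e$, and let $v=\operatorname{Var}f$. The identity $1/y=2-y+(y-1)^2/y$ gives
$$\mathbb E[1/\bar f\,]\le1+ev/21\le1+2v/15 .$$
On the other hand,
$$\mathbb E\sqrt f=1-\tfrac12\mathbb E(\sqrt f-1)^2\le1-\frac{v}{2(1+\sqrt e)^2}\le1-\frac v{15}.$$
The claim follows from $(1-x)^{-2}\ge1+2x$.

For $n>1$, let $Y$ denote the variables $X_{i,j}$ with $i<n$. Let $g(Y,x)$ be the average of $f$ over the choices from $Y$, with the last argument fixed to $x$. The case $n=1$ applies to $g(Y,\cdot)$. Taking norms over $Y$, we obtain
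$$\big(\mathbb E[1/\bar f\,]\big)^{-1/2}\ \ge\ \big\|\mathbb E_x\sqrt{g(Y,x)}\big\|_{-2}\ \ge\ \mathbb E_x\big(\mathbb E_Y[1/g(Y,x)]\big)^{-1/2}\ \ge\ \mathbb E\sqrt f .$$
The second step is the reverse Minkowski inequality, and the third is the induction hypothesis. ∎

**Lemma 8** (Weak Estimators). *Suppose $b$ covers $a^{\times21}$ above $s$. For every $a$-PDP mechanism $M$ there is a $b$-PDP mechanism $W$ such that, for all $P$ and $S$,*
$$\mathbb E\frac1{W_Z(S)}\le\frac{e^s}{M_P(S)^2},$$
*where $Z$ has i.i.d. entries from $P$.*

*Proof.* Let $\bar M$ fill each input of $M$ with a uniform choice among $21$ users of that budget. It is $a^{\times21}$-PDP.

We may assume $M_P(S)>0$. Since the budgets are at most $1$, Lemma 7 applies to $f(x)=M_x(S)$. As $\sqrt f\ge f$, it gives $\mathbb E[1/\bar M_X(S)]\le M_P(S)^{-2}$. Now apply Lemma 2 to $\bar M$. ∎

### 5.4 Estimation with a Prescribed Tail Bound

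Let $L_0\ge2+\ln K$. Let $r:[L_0,\infty)\to(0,\infty]$ be nondecreasing, with $r_0=r(L_0)$ finite. A vector $a$ *achieves* $r$ if, for each $L\ge L_0$, some $a$-PDP estimator has error above $r(L)$ with probability at most $e^{-L}$ for all $P\in\mathcal P$. The estimator may depend on $L$.

**Theorem 8.** *There is an unbounded PDP estimator $M$, depending only on the problem and the function $r$, with the following property. If $\varepsilon\succeq_{2^{27}}a$ for some $a$ that achieves $r$, then for all $P\in\mathcal P$ and all $L\ge L_0$,*
$$\Pr_{D\sim P^\varepsilon}\big(\rho(M(D),\theta(P))>10\,r(L)\big)\le e^{-2L}.$$

Theorem 4 is the case $L_0=\ln(1/\beta)$, with $r(L)=\infty$ for $L>L_0$.

To define $M$, call $L_0,2L_0,4L_0,\dots$ the *levels*. For each level $L$ and each dyadic vector $b$, fix $b$-PDP mechanisms $W=W^{L,b}$ and $V=V^{L,b}$ such that, for all $P\in\mathcal P$ and with $Z$ i.i.d. from $P$,
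$$\mathbb E\frac1{W_Z(B(\theta(P),r_0))}\le e^{L},\qquad V_P\big(\Theta\setminus B(\theta(P),3r(L))\big)\le e^{-72L}.\tag{2}$$
If no such pair exists, use constant mechanisms. These choices are made without looking at the data.

Let $\mathcal A=\mathcal A_{r_0}$ be the family from Definition 3. Fix a point $y_A$ in each $A\in\mathcal A$.

> **Algorithm 2: EstimateWithPrivateBudgets**$(D)$
>
> 1. Rescale the budgets as in Lemma 1(c), with $\kappa=48$.
> 2. For each level $L$ and each $A\in\mathcal A$, let
> $$f_L(A)=\mathbb E_{D,512L}\min\{-\ln W^{L,b}_z(A),\ 64L\},$$
> $$g_L(A)=\mathbb E_{D,512L}\min\{-\ln V^{L,b}_z(B(y_A,7r(L))),\ 64L\}.$$
> 3. Let $c(A)=\sup_L\max\{0,\ f_L(A)-16L,\ g_L(A)-16L\}$.
> 4. Draw $A$ with probability proportional to $e^{-24c(A)}$ and return $y_A$. If all $c(A)$ are infinite, return a fixed point.

*Proof of Theorem 8.* We work with the rescaled budgets throughout.

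**Step 1: Few candidates have a small score.** This step holds for every dataset. Suppose $c(A)\le16L$ for a level $L$. Then $f_L(A)\le32L$, so the cap $64L$ is reached with probability at most $1/2$. Hence
$$\mathbb E_{D,512L}\,W^{L,b}_z(A)\ge e^{-64L}/2 .$$
Each point lies in at most $K$ members of $\mathcal A$, so $\sum_AW^{L,b}_z(A)\le K$. There are therefore at most $2Ke^{64L}\le e^{65L}$ such sets $A$.

Given $x\ge16L_0$, choose a level with $x\le16L<2x$. This shows that $\#\{A:c(A)\le x\}\le e^{9x}$. For $x_0\ge16L_0$ it follows that
$$\sum_{A:\,c(A)\ge x_0}e^{-24c(A)}\le\int_{x_0}^\infty24e^{-24x}e^{9x}\,dx\le2e^{-15x_0}.\tag{3}$$
In particular, the normalizer in Algorithm 2 is finite.

**Step 2: Privacy.** Lemma 6 shows that every $f_L(A)$ and $g_L(A)$ is Lipschitz. A supremum of Lipschitz functions is Lipschitz, so the same holds for $c(A)$. In particular, whether $c(A)$ is infinite does not depend on $D$. The selection is thus $48$-private, and Lemma 1(c) makes Algorithm 2 unbounded PDP.

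**Step 3: The mechanisms in (2) exist.** Now assume the hypothesis of the theorem. After rescaling we have $\varepsilon\succeq_{2^{20}}a$, and so $\varepsilon\succeq_{2048}a^{\times k}$ for every $k\le512$. By Lemma 5(b), every vector $b$ produced at scale $512L$ covers $a^{\times k}$ above $L/2$.

Apply Lemma 8 to an $a$-PDP estimator with error $r_0$ and failure probability $e^{-L_0}$. It gives the first part of (2), because $e^{L/2}(1-e^{-2})^{-2}\le e^L$.

Apply Lemma 3 with $k=512$, and then Lemma 2, to an $a$-PDP estimator with error $r(L)$ and failure probability $e^{-L}$. The resulting failure probability is at most $e^{L/2-76L}$. This gives the second part of (2).

**Step 4: The scores are accurate.** Fix $P$ and write $\theta=\theta(P)$. Call a draw $(b,z)$ at level $L$ *good* if no padding was used and
$$W^{L,b}_z(B(\theta,r_0))\ge e^{-8L},\qquad V^{L,b}_z\big(\Theta\setminus B(\theta,3r(L))\big)\le e^{-64L}.$$
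Apply Lemma 5(a), and apply Markov's inequality to (2). Over both the data and the coins, a draw fails to be good with probability at most
$$2e^{-8L}+e^{-7L}+e^{-8L}\le2e^{-7L}.$$
Call $D$ *$L$-good* if, given $D$, the draw is good with probability at least $7/8$. By Markov's inequality, $D$ is $L$-good except with probability $16e^{-7L}$.

Choose $A^*\in\mathcal A$ containing $B(\theta,r_0)$. If $D$ is $L$-good, two conclusions follow.

- We have $\rho(y_{A^*},\theta)\le4r_0$, so $B(y_{A^*},7r(L))$ contains $B(\theta,3r(L))$. On good draws, both negative logarithms for $A^*$ are at most $8L$. The other draws contribute at most $64L/8$ to each expectation. Thus $f_L(A^*)\le16L$ and $g_L(A^*)\le16L$.
- If $\rho(y_A,\theta)>10r(L)$, then $B(y_A,7r(L))$ is disjoint from $B(\theta,3r(L))$. Thus $g_L(A)\ge\frac78\cdot64L$, and $c(A)\ge40L$.

**Step 5: The error.** Fix a level $L$. Except with probability $17e^{-7L}$, the dataset is $L'$-good at every level $L'\ge L$. On this event, those levels contribute nothing to $c(A^*)$. Each lower level $L'\le L/2$ contributes at most $48L'\le24L$. So $A^*$ has weight at least $e^{-576L}$.

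By (3) with $x_0=40L$, the sets with $\rho(y_A,\theta)>10r(L)$ have total weight at most $2e^{-600L}$. The error therefore exceeds $10r(L)$ with probability at most
$$17e^{-7L}+2e^{-24L}\le e^{-4L}.$$
For a general $L\ge L_0$, apply this bound to the level in $(L/2,L]$ and use the monotonicity of $r$. ∎

### 5.5 Minimax Risk for All Privacy Vectors

Theorem 8 takes a target accuracy as input, but the best achievable accuracy depends on the private budgets. We select it privately. This is possible because deleting users of total budget $s$ changes the logarithm of the minimax risk by at most $s$.

**Theorem 9.** *There is a universal constant $C$ for which the following holds. Consider any estimation problem in a space of order $K$ and any $p\ge1$, and let*
$$m=2^{34}\left\lceil\frac{2+\ln K}{p}\right\rceil .$$
*There is an unbounded PDP estimator $M$ such that, for every privacy vector $\varepsilon$,*
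$$\sup_{P\in\mathcal P}\big(\mathbb E_{D\sim P^\varepsilon}\,\rho(M(D),\theta(P))^p\big)^{1/p}\ \le\ C\inf_{a:\ \varepsilon\succeq_m a}R_p(a)\ \le\ e^2C\,R_p(\varepsilon^{\downarrow m}).$$

*Proof.* The last inequality follows from Lemma 1(a), Lemma 1(b) and group privacy. We prove the first.

Write $Q(a)=R_p(a)^p$. By group privacy,
$$e^{-G_a(1)}Q(\emptyset)\le Q(a)\le Q(\emptyset).$$
If $Q(\emptyset)=\infty$, there is nothing to prove. If $Q(\emptyset)=0$, then $\theta$ is constant and we output it. So assume $0<Q(\emptyset)<\infty$, and put
$$L_0=2+\ln K,\qquad h=\max(L_0,p),\qquad k=7\lceil L_0/p\rceil,\qquad m_0=2^{27}k .$$

**Step 1: A known target.** For $j\in\mathbb Z$, let $\mathcal U_j$ be the set of vectors $\varepsilon$ such that $\varepsilon\succeq_{m_0}a$ for some $a$ with $Q(a)<e^j$. Put $v=e^{j/p}$.

For such an $a$, Markov's inequality gives an estimator whose error exceeds $ve^x$ with probability at most $e^{-px}$. Take $x=2+L/h$ and apply Lemma 3. Since $0.15kp\ge h$, the vector $a^{\times k}$ achieves $r(L)=3ve^{2+L/h}$.

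Let $M_j$ be the estimator that Theorem 8 gives for this $r$. For $u\ge1$, take $L=h(1+\ln u)$. On every $\varepsilon\in\mathcal U_j$, the error of $M_j$ exceeds $30e^3vu$ with probability at most $u^{-2p}$. Integrating, its $p$-th moment is at most
$$2(30e^3v)^p\le C_1^pe^j,\qquad C_1=60e^3 .$$

**Step 2: An infeasible target.** Let $t_j(\varepsilon)$ be the infimum of the total budget of users that must be added to $\varepsilon$ to reach $\mathcal U_j$. It is infinite if $\mathcal U_j$ is empty. The set $\mathcal U_j$ is closed under adding users, so $t_j$ is Lipschitz.

Give the added users i.i.d. values from $P$ and apply group privacy. On every $\varepsilon$ and for every $P\in\mathcal P$, this yields
$$\mathbb E\,\rho(M_j(D),\theta(P))^p\le C_1^p\,e^{j+t_j(\varepsilon)}.\tag{4}$$

Let $Q^*=\inf\{Q(a):\varepsilon\succeq_{m_0}a\}$. It is finite because $a=\emptyset$ is allowed, and positive because $G_a(1)\le G_\varepsilon(1)$. Let $j^*$ be the least integer with $Q^*<e^{j^*}$. Then $t_j=0$ for all $j\ge j^*$.

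Suppose that adding total budget $t$ puts $\varepsilon$ in $\mathcal U_j$, with witness $a$. Then $G_\varepsilon\ge m_0(G_a-t)$. Lemma 1(a) and group privacy give $Q^*\le e^{t+1}Q(a)<e^{t+1+j}$. Since $Q^*\ge e^{j^*-1}$, we conclude that
$$t_j\ge j^*-j-2.\tag{5}$$

**Step 3: Selecting the target.** Draw $j\in\mathbb Z$ with probability proportional to $e^{-2j-3t_j(\varepsilon)}$, and run $M_j$. The normalizer is finite by (5), and it is at least $e^{-2j^*}$. The selection is $6$-private, so the whole procedure is $7$-private.

By (4) and (5), the $p$-th moment of its error is at most
$$C_1^pe^{j^*}\sum_{j}e^{-(j-j^*)-2t_j}\ \le\ C_1^pe^{j^*}\Big(\sum_{i\ge0}e^{-i}+\sum_{i\ge1}e^{4-i}\Big)\ \le\ 34e\,C_1^p\,Q^* .$$

Finally, rescale by Lemma 1(c) with $\kappa=7$. The estimator becomes unbounded PDP. Since $14m_0\le m$, the relation $\varepsilon\succeq_m a$ implies $\tilde\varepsilon\succeq_{m_0}a$. The theorem follows with $C=34e\,C_1$. ∎

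By Theorems 7 and 9, the risk of this estimator on every vector $\varepsilon$ lies between $R_p(\varepsilon^{\times7})$ and $e^2C\,R_p(\varepsilon^{\downarrow m})$. No unbounded PDP estimator has risk below the first quantity.
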